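# Tight Discretization Bounds for Length-Bounded Paths Interdiction in Undirected Networks with Superlinear Node Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Length-bounded Paths Interdiction in Continuous Domain (cLPI) asks for the least total impact on nodes that raises the distance of every target pair to a threshold $T$. We ask how much of the continuous domain a good solution needs. We answer this for undirected $n$-node networks whose weight functions vanish at zero and grow at least like $x^q$, for a fixed $q>1$.

For every fixed ratio $\alpha>1$, $\Theta((\log n)^{1/(q+1)})$ distinct weight levels are sufficient, and in the worst case necessary, to come within $\alpha$ of the optimum. Quadratic weights therefore need $\Theta(\log^{1/3}n)$ levels, or a uniform grid with $2^{\Theta(\log^{1/3}n)}$ steps. For $\log n\le K\le n$, forbidding nonzero weights below $T/K$ costs a worst-case factor $\Theta(1+(\log n)^{1/q}/(\log K)^{1+1/q})$.

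For the weight function $x^q$, we also show that the worst-case number of critical paths needed to determine the optimum within $\alpha$ is $\exp(n^{o(1)})$, but larger than any quasi-polynomial.

## I. Introduction

A network can fail its users without being disconnected: it is enough that all routes between important endpoints become slow. Nguyen and Thai [1] measure resilience to such failures through cLPI. An impact $x_v\ge0$ gives node $v$ the weight $f_v(x_v)$, and the goal is to make every target pair $T$-distant with minimum $\sum_v x_v$.

Their reason for working in a continuous domain is that a coarse grid loses accuracy, while a fine grid produces a huge discrete instance. Their experiments suggest that this depends on the shape of $f_v$. A grid with three nonzero values performed very badly for logarithmic weights, but was competitive for quadratic weights.

So how fine must the grid be for weights such as $x^2$? Superlinear weights reward concentrating impact on few nodes, and one might expect a constant number of levels to suffice. The standard rounding argument gives $O(\log n)$ levels. We show that the truth lies strictly between the two.

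**Contributions.** All results concern undirected networks with arbitrarily many target pairs and a fixed $q>1$. The weight functions are $q$-superlinear (Definition 2); in particular, $f_v(0)=0$.

- We give a polynomial-time procedure, *Random Scale Rounding* (RSR), that removes the small weights from any feasible solution and keeps it exactly feasible. For every fixed $\alpha>1$, it shows that $O((\log n)^{1/(q+1)})$ levels achieve ratio $\alpha$.
- We construct networks, with $f_v(x)=x^q$ at every node, on which every $\alpha$-approximate solution has $\Omega((\log n)^{1/(q+1)})$ distinct levels. We also obtain matching bounds for uniform grids and for the price of forbidding weights below $T/K$, where $\log n\le K\le n$.
- We apply both results to the critical path listing framework of [1]. For $f_v(x)=x^q$, the worst-case number of paths needed to determine the optimum within $\alpha$ lies between $\exp(2^{\Omega((\log n)^{1/(q+1)})})$ and $\exp(2^{O(\sqrt{\log n})})$. These two bounds do not match.

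**Organization.** Section II discusses related work. Section III defines the problem and our basic tool. Section IV presents RSR, and Section V proves the matching lower bounds. Section VI treats critical path listing, and Section VII concludes.

## II. Application and Related Work

### A. Discretization in network performance assessment

One way to assess a network with continuous weights is to discretize them and call a solver for Quality of Service Degradation [2], the discrete counterpart of cLPI. Our bounds say which step size makes this safe: for quadratic weights, $n^{o(1)}$ uniform steps per node lose only one percent. The bounds concern the loss caused by discretization. They do not say that the discrete instance is easy to solve.

### B. Existing results

The algorithms of [1] list paths and block them greedily. Their best guarantee is a ratio $O(\ln(|\mathcal F|/\varepsilon))$ at distance $(1-\varepsilon)T$, where $\mathcal F$ is the set of paths to be blocked. The all-or-nothing versions are multicut [3] and length-bounded cut [4], [5].

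To our knowledge, the best previous discretization bound for our class is the following folklore one. Discard weights below $\delta T/n$, rescale, and round the rest to powers of $1+\delta$. For fixed $\delta$, this gives $O(\log n)$ levels, and a uniform grid with polynomially many steps. Magnanti and Stratila [6] use such geometric grids for general separable concave minimization. We know of no earlier unbounded lower bound on the number of levels.

Our rounding uses the random partition of Călinescu, Karloff and Rabani [7]. Averaging volume growth over a random scale comes from Fakcharoenphol, Harrelson, Rao and Talwar [8], and choosing centers by local growth appears in [9].

Our lower bound starts from the grid of Saks, Samorodnitsky and Zosin [10], whose target pairs lie on opposite faces. We superimpose such grids at many scales and analyze them by a packing argument. Section VI uses the minimax passage from stretch to congestion due to Räcke [11].

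## III. Preliminaries

### A. Problem formulation

Let $G=(V,E)$ be undirected, with $n\ge2$ nodes, and let $S$ be a set of pairs of distinct nodes. A *target path* is a simple path joining a pair of $S$. For $\ell\in\mathbb R_{\ge0}^V$, write $\ell(P)=\sum_{v\in P}\ell_v$. We scale the weight functions so that $T=1$. Logarithms written $\log$ have base 2.

**Definition 1 (cLPI [1]).** Minimize $\sum_v x_v$ over $\mathbf x\ge0$, subject to $\sum_{v\in P}f_v(x_v)\ge1$ for every target path $P$.

**Definition 2.** A function $f$ is *$q$-superlinear* if it is continuous and strictly increasing, $f(0)=0$, and $f(\lambda x)\ge\lambda^qf(x)$ for all $\lambda\ge1$ and $x\ge0$.

Fix $q>1$ and put $p=1/q$. Every $f_v$ is assumed to be $q$-superlinear, so its inverse $g_v$ satisfies
$$g_v(\lambda t)\le\lambda^p g_v(t)\qquad(\lambda\ge1).\tag{1}$$

We describe a solution by its lengths $\ell_v=f_v(x_v)$. It is *feasible* if $\ell(P)\ge1$ for every target path $P$. Its cost is $\mathrm{cost}(\ell)=\sum_v g_v(\ell_v)$, and the minimum feasible cost is $\mathrm{OPT}$.

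**Definition 3.** A solution

- has *resolution $K$* if every nonzero $\ell_v$ is at least $1/K$;
- has *$L$ levels* if $\ell$ takes at most $L$ distinct nonzero values;
- lies on the *$N$-step grid* if every $x_v$ is an integer multiple of $g_v(1)/N$.

Let $\mathrm{OPT}_K$ be the optimum at resolution $K$. The baselines CUT and DISCRETE of [1] use the 1-step and 3-step grids.

Some growth assumption is needed for our results. On a single $n$-node path with $f_v(x)=\sqrt x$, we have $\mathrm{OPT}=1/n$ but $\mathrm{OPT}_K\ge1/K$.

Implicit constants may depend on $q$, and on $\alpha$ when it appears. Asymptotic statements are for large $n$.

### B. General model of our solutions

Our upper bounds are built from one operation. Given $\ell$, let $D$ be the shortest-path pseudometric in which edge $uv$ has length $(\ell_u+\ell_v)/2$. Thus a shortest $u$–$v$ path has node length $D(u,v)+(\ell_u+\ell_v)/2$. Let $B(v,r)$ denote a closed ball of $D$.

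The procedure $\mathrm{Carve}(\ell,A,R)$ is a node version of the partition in [7]. It draws $r$ uniformly from $[R,2R]$ and independently orders the *centers* $A\subseteq V$ at random. A center $a$ *reaches* $v$ if $D(a,v)-\ell_v/2\le r$. A reached node is assigned to the first center $a$ that reaches it. It is *inner* if $D(a,v)+\ell_v/2\le r$, and *cut* otherwise. A node of length zero is never cut.

**Lemma 1.**

(a) Every node within distance $R$ of $A$ is reached.

(b) Every neighbor of an inner node is either cut, or inner with the same center.

(c) If at most $\nu\ge1$ centers lie within distance $2R+\ell_v/2$ of $v$, then $\Pr[v\text{ is cut}]\le(1+\ln\nu)\ell_v/R$.

*Proof.* Part (a) holds because $r\ge R$.

For (b), let $v$ be inner with center $a$, and let $u$ be a neighbor. Then
$$D(a,u)-\ell_u/2\le D(a,v)+\ell_v/2\le r.$$
So $u$ is assigned to $a$ or to an earlier center. If $u$ is inner, the symmetric argument shows that the two centers coincide.

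For (c), sort the centers that can reach $v$ as $a_1,a_2,\dots$ by distance from $v$. Suppose $v$ is cut with center $a_i$. Then $r$ lies in a fixed interval of length $\ell_v$. Moreover, $a_1,\dots,a_i$ all reach $v$, so $a_i$ is the first of them in the random order. These two conditions hold together with probability at most $\ell_v/(Ri)$. Summing over $i$ proves the claim. ∎

## IV. Random Scale Rounding

After carving at scale $R$, we can set the inner lengths to zero and compensate on the cut nodes. Nodes much shorter than $R$ are rarely cut, and nodes much longer than $R$ barely change. Only a band of intermediate lengths becomes expensive.

RSR chooses $R$ at random, so a given node is unlikely to be in that band. It also carves only where balls grow slowly, which lowers the probability of being cut. Nodes that are missed wait for a later phase. They become geometrically rarer, so later phases can use fewer scales.

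Let $m\ge1$ be an integer. Put $I=\lceil3\log m\rceil$ and $m_i=\lceil m2^{-i/3}\rceil$ for $0\le i\le I$. Then $m_I=1$ and $\sum_i m_i\le5m+I+1\le8m$. Starting from $m+1$, take consecutive blocks of integers $\mathcal J_0,\dots,\mathcal J_I$ with $|\mathcal J_i|=m_i$. All their elements are at most $9m$.

> **Algorithm 1: Random Scale Rounding**
>
> **Input:** $G$, a feasible $\ell$, and $m$.
>
> For $i=0,\dots,I$, with $D$ and $B$ computed from the current lengths:
>
> 1. Draw $j$ uniformly from $\mathcal J_i$ and set $R=16^{-j}$.
> 2. Call $v$ *slow* if $|B(v,8R)|\le n^{2/m_i}|B(v,R/2)|$.
> 3. Let $A$ be a maximal set of slow nodes with pairwise distances greater than $R$.
> 4. Run $\mathrm{Carve}(\ell,A,R)$.
> 5. Set the length of each inner node to $0$, and add $4R$ to each cut node.
>
> **Return** $\ell'_v=\min\{1,\ell_v/(1-16^{-m})\}$ for all $v$.

Write $\Gamma_i=1+2\ln n/m_i$.

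**Lemma 2.** Condition on the lengths $\ell$ at the start of phase $i$.

(a) Each node is reached with probability at least $1/2$, and with certainty if $i=I$.

(b) Given also $R$, node $v$ is cut with probability at most $\min\{1,\Gamma_i\ell_v/R\}$.

(c) The minimum length of a target path decreases by at most $4R$.

*Proof.* (a) The ratios $|B(v,8R)|/|B(v,R/2)|$ at the $m_i$ possible scales are at least 1. Their product telescopes and is at most $n$. Hence fewer than $m_i/2$ of them exceed $n^{2/m_i}$. At every other scale $v$ is slow, so it is within $R$ of $A$ and is reached.

(b) We may assume $\ell_v\le2R$. Consider the centers $a$ within $3R$ of $v$. Their balls $B(a,R/2)$ are disjoint and lie in $B(v,4R)\subseteq B(a,8R)$. Since $a$ is slow, its ball contains at least $n^{-2/m_i}|B(v,4R)|$ nodes. So there are at most $n^{2/m_i}$ such centers, and Lemma 1(c) applies.

(c) Let $P$ be a target path. By Lemma 1(b), each maximal run of inner nodes on $P$ has a single center $a$. Replace a run from $u$ to $w$ by a shortest walk from $u$ to $w$ through $a$. Under the old lengths, this walk has node length
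$$D(u,a)+D(a,w)+(\ell_u+\ell_w)/2\le2r\le4R.$$
Every run, except possibly the last, is followed on $P$ by its own cut node, which gained $4R$. So the old length of the resulting walk is at most the new length of $P$ plus $4R$. That walk contains a target path. ∎

**Theorem 1.** Given a feasible $\ell$, RSR returns a feasible $\ell'$ of resolution $2^{36m}$. For every node $v$,
$$\mathbb E\,g_v(\ell'_v)\le\left(1+O\!\left(\frac1m\Big(1+\frac{\log n}{m}\Big)^{p}\right)\right)g_v(\ell_v),
\qquad
\mathbb E\,\ell'_v\le O(\log n)\,\ell_v.$$

*Proof.* By Lemma 2(c), the phases reduce the minimum length of a target path by at most $4\sum_{j>m}16^{-j}\le16^{-m}$. The final scaling restores feasibility, and truncation at 1 preserves it.

Every node is reached in the last phase. Its final length is therefore zero or at least $16^{-9m}=2^{-36m}$.

Nodes of length zero stay at zero, so fix $v$ with input length $\ell_v>0$. Let $\tilde\ell_v$ be its length before the final scaling. The node keeps length $\ell_v$ until it is first reached. If it is then inner, $\tilde\ell_v=0$. If it is then cut at scale $R$, all later scales are smaller, so
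$$\tilde\ell_v\le\ell_v+4R(1+16^{-1}+16^{-2}+\cdots)\le\ell_v+5R.$$
In that case, with $t=R/\ell_v$, inequality (1) gives
$$g_v(\tilde\ell_v)\le(1+5t)^pg_v(\ell_v)\le(1+5t^p)\,g_v(\ell_v).$$
We charge the relative excess $5t^p$ to the phase that first reaches $v$.

Condition on any history in which $v$ is unreached before phase $i$. By Lemma 2(b), the expected charge to that phase is at most
$$\frac5{m_i}\sum_{j\in\mathcal J_i}\min\{t_j^{\,p},\ \Gamma_i t_j^{\,p-1}\},\qquad t_j=16^{-j}/\ell_v.$$
As a function of $t_j$, the summand has maximum $\Gamma_i^p$ at $t_j=\Gamma_i$. It decays geometrically on both sides, because $0<p<1$. So the expected charge is $O(\Gamma_i^p/m_i)$.

By Lemma 2(a), $v$ is unreached before phase $i$ with probability at most $2^{-i}$. Also $1/m_i\le2^{i/3}/m$ and $\Gamma_i\le2^{i/3}\Gamma_0$. The total expected charge is thus
$$O\Big(\sum_i2^{-i}\,2^{2i/3}\,\Gamma_0^p/m\Big)=O(\Gamma_0^p/m).$$
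The final scaling multiplies the cost by $1+O(16^{-m})$, which proves the first inequality.

For the second, charge the added length $5R$ in the same way. This gives $\mathbb E\,\tilde\ell_v\le\ell_v+\sum_i2^{-i}\cdot5\Gamma_i\ell_v=O(\log n)\ell_v$. ∎

**Corollary 1.** For every fixed $\alpha>1$, some feasible solution of cost at most $\alpha\,\mathrm{OPT}$ has $O((\log n)^{1/(q+1)})$ levels. Some feasible solution of cost at most $\alpha\,\mathrm{OPT}$ lies on the $N$-step grid, where $N=2^{O((\log n)^{1/(q+1)})}$.

*Proof.* Choose $\delta$ with $(1+\delta)^2=\alpha$. Apply Theorem 1 to an optimum with $m=\lceil C(\log n)^{1/(q+1)}\rceil$. For a large enough constant $C$, some outcome costs at most $(1+\delta)\mathrm{OPT}$. Its nonzero lengths lie in $[1/K,1]$, where $K=2^{36m}$.

For the first claim, round these lengths up to powers of $1+\delta$. For the second, note that every nonzero impact is at least $K^{-p}g_v(1)$ by (1), and round the impacts up to the grid with $N=\lceil K^p/\delta\rceil$. Either rounding multiplies the cost by at most $1+\delta$. ∎

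## V. Multiscale Cube Networks

From now on, $f_v(x)=x^q$ for every $v$. Hence $\mathrm{cost}(\ell)=\sum_v\ell_v^p$.

### A. Construction

Fix integers $d\ge16$ and $J\ge\log d$, and put $W=2^{Jd}$. For each *layer* $j=2,\dots,J$, divide $[0,1)^d$ into $2^{jd}$ dyadic *cells* of side $2^{-j}$. The *box* of a cell is the closed concentric cube of side $3\cdot2^{-j}$, intersected with $[0,1]^d$.

The network $G_{d,J}$ is defined as follows.

- Each box of layer $j$ is represented by $\lceil W2^{-jd}2^{jp}\rceil$ nodes, its *copies*.
- Two nodes are adjacent when their boxes intersect.
- Two nodes form a target pair when, for some coordinate $i$, one box meets the face $z_i=0$ and the other meets the face $z_i=1$.

No box meets two opposite faces. Layer $j$ has at most $2W2^{jp}$ nodes, so the network has at most $2^{2Jd}$ nodes. We add isolated nodes when a larger $n$ is required.

The boxes on a target path project, in some coordinate, onto intervals covering $[0,1]$. So giving length $3\cdot2^{-j}$ to every node of layer $j$ is feasible, and
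$$\mathrm{OPT}\le6JW.\tag{2}$$

For any $\ell$ and any box $Q$, let $\ell(Q)$ be the smallest length of a copy of $Q$. Let $Q_j(z)$ be the box of the layer-$j$ cell containing $z$, and define $\rho_j(z)=2^j\ell(Q_j(z))$. Counting copies gives
$$\mathrm{cost}(\ell)\ge W\sum_{j=2}^J\int\rho_j(z)^p\,dz.\tag{3}$$

Call a point $z$ *$t$-light* if $\rho_t(z)\le1/8$ and $\rho_j(z)\le d/8$ for all $2\le j<t$. The next lemma shows that a solution can save on one layer only by spending heavily on coarser layers.

**Lemma 3.** If $\ell$ is feasible and $\log d\le t\le J$, then the $t$-light points have measure less than $1/2$.

*Proof.* A *chain* is a sequence of boxes in which consecutive boxes intersect. Its length is the sum of their values $\ell(Q)$.

Define $\pi:[0,1]^d\to[0,1]^d$ as follows. If $z_i=0$, put $\pi_i(z)=0$. Otherwise let $\pi_i(z)$ be the length of a shortest chain from the face $z_i=0$ to $z$, truncated at 1. Feasibility gives $\pi_i(z)=1$ whenever $z_i=1$. Appending a box to a chain shows that
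$$\|\pi(z)-\pi(z')\|_\infty\le\ell(Q)\qquad\text{for all }z,z'\in Q.$$

Being $t$-light depends only on the layer-$t$ cell. Let $z$ be the center of a light cell, let $z'\in[0,1]^d$, and put $r=\|z-z'\|_\infty$. We claim that
$$\|\pi(z)-\pi(z')\|_\infty\le
\begin{cases}2^{-t}/8&\text{if }r\le2^{-t},\\ dr/4&\text{if }r\ge2^{-t-1}.\end{cases}\tag{4}$$
There are three cases.

- If $r\le2^{-t}$, then $z'\in Q_t(z)$. This gives the first bound, which implies the second wherever both apply.
- If $2^{-t}<r\le1/4$, choose $j$ with $2^{-j-1}<r\le2^{-j}$. Then $2\le j<t$, $z'\in Q_j(z)$, and $\ell(Q_j(z))\le d2^{-j}/8\le dr/4$.
- If $r>1/4$, then $dr/4\ge1$ and the bound is trivial.

Now move each light center $z$ to
$$\Phi(z)=z-\tfrac2d\,\pi(z).$$
Two distinct centers are at distance exactly $2^{-t}$ or at least $2\cdot2^{-t}$. In both cases, (4) shows that their images are at $\ell_\infty$-distance at least $\sigma=2^{-t}(1-\frac1{4d})$.

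Next apply (4) to the projections of $z$ onto the faces $z_i=0$ and $z_i=1$. This gives
$$1-\tfrac d4(1-z_i)\le\pi_i(z)\le\tfrac d4z_i,$$
and hence $0\le\Phi_i(z)\le1-2/d$.

The open cubes of side $\sigma$ centered at the images are therefore disjoint. They lie in a cube of side $1-2/d+2^{-t}\le1-1/d$. If $\mu$ is the measure of the light points, comparing volumes gives
$$\tfrac34\mu\le\mu\left(1-\tfrac1{4d}\right)^d\le\left(1-\tfrac1d\right)^d\le\tfrac1e.$$
So $\mu\le4/(3e)<1/2$. ∎

### B. Tight bounds

**Theorem 2.** Fix $q>1$, and let $\log n\le K\le n$. Over undirected $n$-node instances with $q$-superlinear weights,
$$\sup\frac{\mathrm{OPT}_K}{\mathrm{OPT}}=\Theta\!\left(1+\frac{(\log n)^{1/q}}{(\log K)^{1+1/q}}\right).$$
The lower bound holds already for $f_v(x)=x^q$.

*Proof.* For the upper bound, use Theorem 1 with $m=\lfloor(\log K)/36\rfloor$.

For the lower bound, put $J=\lceil2\log K\rceil$ and $d=\lfloor\log n/(2J)\rfloor$. If $d<16$, the claimed bound is a constant and there is nothing to prove. Otherwise use $G_{d,J}$. Since $d\le K$, we have $2^J\ge dK$.

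In a solution of resolution $K$, each value $\rho_J(z)$ is therefore zero or at least $d$. So every point that is not $J$-light has $\rho_j(z)>d/8$ for some $j$. Lemma 3 and (3) give $\mathrm{OPT}_K\ge\frac W2(d/8)^p$. By (2),
$$\frac{\mathrm{OPT}_K}{\mathrm{OPT}}\ge\frac{(d/8)^p}{12J}=\Omega\!\left(\frac{(\log n)^p}{(\log K)^{1+p}}\right).\qquad∎$$

A solution could use very small weights and still have few distinct values. The next theorem rules this out, even when the values are chosen for the instance.

**Theorem 3.** Fix $q>1$ and $\alpha>1$. There are undirected $n$-node instances with $f_v(x)=x^q$ in which every feasible solution of cost at most $\alpha\,\mathrm{OPT}$ takes $\Omega((\log n)^{1/(q+1)})$ distinct values. If such a solution lies on the $N$-step grid, then $N=2^{\Omega((\log n)^{1/(q+1)})}$. Thus both parts of Corollary 1 are tight.

*Proof.* Choose the largest $J$ such that
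$$d=\lceil8(50\alpha J)^q\rceil\quad\text{satisfies}\quad2Jd\le\log n.\tag{5}$$
Then $J=\Theta((\log n)^{1/(q+1)})$, and $J/4\ge\log d$ for large $n$.

Let $\ell$ be feasible in $G_{d,J}$, with cost at most $\alpha\,\mathrm{OPT}$. By (2) and (3),
$$\sum_j\int\rho_j^p\le6\alpha J.$$
Since $(d/8)^p\ge50\alpha J$, the points with $\max_j\rho_j>d/8$ have measure less than $1/4$. By Lemma 3, for each layer $t\ge J/4$, the set $\{\rho_t>1/8\}$ has measure greater than $1/4$.

Fewer than $J/2$ layers have $\int\rho_t^p>12\alpha$. So at least $J/4$ layers $t\ge J/4$ have $\int\rho_t^p\le12\alpha$. In each of these, the set $\{\rho_t>(96\alpha)^q\}$ has measure at most $1/8$. Each such layer therefore contains a node whose length lies in
$$\big(\,2^{-t}/8,\ (96\alpha)^q\,2^{-t}\,\big].$$

A real number belongs to at most $4+q\log(96\alpha)$ of these intervals. Hence $\ell$ takes $\Omega(J)$ distinct values. Moreover, some nonzero impact is at most $96\alpha\,2^{-pJ/4}$, which forces $N=2^{\Omega(J)}$. ∎

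## VI. Critical Path Listing

The framework of [1] solves cLPI on a list $\mathcal P$ of target paths. Let $\mathrm{OPT}(\mathcal P)$ be the minimum cost of giving every listed path length at least 1. We ask how long the list must be for $\mathrm{OPT}(\mathcal P)$ to approach $\mathrm{OPT}$.

### A. Quasi-polynomial lists are not enough

**Theorem 4.** Fix $q>1$ and $\alpha>1$. There are undirected $n$-node instances with $f_v(x)=x^q$ in which every list with $\mathrm{OPT}(\mathcal P)\ge\mathrm{OPT}/\alpha$ has
$$|\mathcal P|\ge\exp\big(2^{\Omega((\log n)^{1/(q+1)})}\big).$$

*Proof.* Choose $d$ and $J$ by (5). Modify $G_{d,J}$ by giving each box of layer $J$ exactly $\lceil d^p2^{Jp}\rceil$ copies. The network still has at most $2^{2Jd}$ nodes, and Lemma 3 is unchanged. The last integrand in (3) becomes $(d\rho_J)^p$. Every point that is not $J$-light now contributes at least $(d/8)^p$, so
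$$\mathrm{OPT}\ge\tfrac W2(d/8)^p\ge25\alpha JW.$$

Put $\Lambda=d^{1/(q-1)}$ and $b=6\Lambda2^{-J}$. Give each node of layer $j<J$ the length $6\cdot2^{-j}$. Independently give each node of layer $J$ the length $b$ with probability $1/\Lambda$, and zero otherwise. Since $d^p\Lambda^{p-1}=1$, each layer has expected cost at most $12W$. So the total cost is at most $24JW$ with probability at least $1/2$.

Every target path has expected length at least 2. After splitting the deterministic terms, its length is a sum of independent variables in $[0,b]$. By the Chernoff bound, this length is below 1 with probability at most $e^{-1/(4b)}$.

If $|\mathcal P|<\frac12e^{1/(4b)}$, some outcome therefore blocks every listed path at cost at most $24JW<\mathrm{OPT}/\alpha$. Finally, $\Lambda=J^{O(1)}$, so $1/b=2^{\Omega(J)}$. ∎

This bound applies to Full Set Interdiction [1] whenever its blocking oracle is exact or has a constant ratio, and $\varepsilon<1$ is fixed. Indeed, any solution reaching distance $1-\varepsilon$ costs at least $(1-\varepsilon)^p\,\mathrm{OPT}$. The bound does not cover the two greedy oracles of [1], whose guarantees weaken as the list grows.

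### B. Subexponential lists are enough

Put $s=\lceil\sqrt{\log(2n)}\,\rceil$ and $c=2^s$, so that $c\ge4$ and $c^s\ge2n$. A *hub system* consists of:

- nested sets $V=U_0\supseteq U_1\supseteq\dots\supseteq U_{s+1}=\emptyset$;
- for each $i$, a *hub* in $V$ for each component of $G[U_i]$;
- for each $v\in U_i\setminus U_{i+1}$, a path $H_v$ in $G$ from $v$ to the hub of its component of $G[U_i]$.

**Lemma 4.** Let $\beta=8(s+1)c(1+\ln n)$. There are $n+1$ hub systems such that, for every $w\in\mathbb R_{\ge0}^V$, one of them satisfies $\sum_v w(H_v)\le\beta\sum_v w_v$.

*Proof.* First fix $w\ne0$, scale it to have sum $n$, and put $y=w+1$. For $i=0,\dots,s$, run $\mathrm{Carve}(y,V,c^{s-i-1}/2)$ on $G$. Obtain $U_{i+1}$ by removing the cut nodes from $U_i$. Every node is reached in every round. In round $s$ all nodes are cut, since $r\le1/c<y_v/2$.

Choose the hub of each component of $G[U_0]$ to be any of its nodes. By Lemma 1(b), each component of $G[U_{i+1}]$ has a single center in round $i$; take this center as its hub. Let each $H_v$ be a shortest path to the appropriate hub.

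An inner node $v$ with center $a$ has a path to $a$ of node length at most $2(D(a,v)+y_v/2)\le2r$. Also, every path has $y$-length at most $2n$. Hence $y(H_v)\le2c^{s-i}$ whenever $v\in U_i\setminus U_{i+1}$.

By Lemma 1(c), this last event has probability at most $2(1+\ln n)y_v/c^{s-i-1}$. Summing over $i$ and $v$ gives $\mathbb E\sum_v y(H_v)\le\beta n$. So some hub system works for $w$.

The *load vector* of a system is $\lambda_u=|\{v:u\in H_v\}|$, and $\sum_v w(H_v)=\langle\lambda,w\rangle$. By the minimax theorem, some convex combination of load vectors has all coordinates at most $\beta$. By Carathéodory's theorem, it needs at most $n+1$ systems. Averaging over these systems proves the lemma. ∎

A *piece* is an edge of $G$, or a path $H_v$ from one of these systems, traversed in either direction. There are at most $4n^2$ pieces.

**Lemma 5.** Fix one of these systems. The ends of any path $P$ are joined by a walk of at most $2^{s+3}-4$ pieces whose nodes lie in $\bigcup_{v\in P}H_v$.

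*Proof.* We prove the bound $2^{s+3-i}-4$ for paths in $G[U_i]$, by downward induction on $i$. The case $i=s+1$ is vacuous. If $P\subseteq U_{i+1}$, the induction hypothesis applies.

Otherwise, let $u$ and $u'$ be the first and last nodes of $P$ outside $U_{i+1}$. They have the same hub, so $H_u$ and $H_{u'}$ join them. The parts of $P$ before $u$ and after $u'$ lie in $U_{i+1}$. Handle them inductively and attach them with at most two edges. This uses at most $2(2^{s+2-i}-4)+4=2^{s+3-i}-4$ pieces. ∎

**Theorem 5.** Fix $q>1$ and $\alpha>1$. Every undirected $n$-node instance with $f_v(x)=x^q$ has a list with $\mathrm{OPT}(\mathcal P)\ge\mathrm{OPT}/\alpha$ and
$$|\mathcal P|\le\exp\big(2^{O(\sqrt{\log n})}\big).$$

*Proof.* Let $h$ be a positive integer, chosen below. For every walk of at most $2^{s+3}h$ pieces that joins a target pair, put one target path contained in that walk into $\mathcal P$. Then $|\mathcal P|\le(4n^2+1)^{2^{s+3}h}$.

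Let $\ell$ be optimal for $\mathcal P$. Apply Lemma 4 to $w_v=\min\{\ell_v,1/h\}$, and put $y_v=w(H_v)$. Since $w_v\le h^{p-1}\ell_v^p$,
$$\sum_v y_v\le\beta h^{p-1}\,\mathrm{OPT}(\mathcal P).\tag{6}$$

We claim that $\ell+y$ is feasible. Suppose a target path $P$ has $\ell(P)+y(P)<1$. Fewer than $h$ of its nodes have $y_v\ge1/h$. The remaining nodes form at most $h$ subpaths. For each remaining node $v$, we have $w=\ell$ on $H_v$, and so $\ell(H_v)=y_v$.

Replace each of these subpaths using Lemma 5, and keep the other edges of $P$, of which there are at most $2h$. The resulting walk has at most $2^{s+3}h$ pieces. The listed path inside it has length at most $\ell(P)+y(P)<1$, a contradiction.

Put $\delta=(\alpha-1)/2$. Apply RSR to $\ell+y$, with $m=O((\log n)^{1/(q+1)})$ large enough that the first factor in Theorem 1 is at most $1+\delta$. The resolution of the output gives $(\ell'_v)^p\le2^{36m}\ell'_v$. The two inequalities of Theorem 1 therefore yield
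$$\mathbb E\,(\ell'_v)^p\le\psi(\ell_v+y_v),\qquad\psi(t)=\min\{(1+\delta)t^p,\ Mt\},$$
where $M=O(2^{36m}\log n)$.

The function $\psi$ is concave and vanishes at zero, so it is subadditive. Together with (6), this gives
$$\mathrm{OPT}\le(1+\delta)\sum_v\ell_v^p+M\sum_v y_v\le\big(1+\delta+M\beta h^{p-1}\big)\,\mathrm{OPT}(\mathcal P).$$
Taking $h=\lceil(M\beta/\delta)^{1/(1-p)}\rceil=2^{O(\sqrt{\log n})}$ completes the proof. ∎

## VII. Conclusion

For undirected networks with $q$-superlinear weights, $\Theta((\log n)^{1/(q+1)})$ levels are what cLPI needs to stay within any fixed ratio $\alpha>1$ of its continuous optimum. The same order governs a ratio of $1.01$ and a ratio of $100$. Its slow growth is consistent with the success of a coarse grid on quadratic weights in [1], although no fixed number of levels works for all networks.

Three questions remain. The exponents $1/(q+1)$ and $1/2$ in Theorems 4 and 5 leave a gap. Our lower bound uses nodes of large degree, so bounded-degree networks may need fewer levels. Finally, RSR relies on symmetric distances and on $f_v(0)=0$, and it gives no guarantee for directed networks or positive initial weights.

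## References

[1] L. N. Nguyen and M. T. Thai, "Length-bounded paths interdiction in continuous domain for network performance assessment," arXiv:2009.09955, 2020.

[2] L. N. Nguyen and M. T. Thai, "Network resilience assessment via QoS degradation metrics: An algorithmic approach," arXiv:1902.01701, 2019.

[3] N. Garg, V. V. Vazirani, and M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications," *SIAM J. Comput.*, 1996.

[4] G. Baier *et al.*, "Length-bounded cuts and flows," *ACM Trans. Algorithms*, 2010.

[5] E. Lee, "Improved hardness for cut, interdiction, and firefighter problems," arXiv:1607.05133, 2016.

[6] T. L. Magnanti and D. Stratila, "Separable concave optimization approximately equals piecewise-linear optimization," arXiv:1201.3148, 2012.

[7] G. Călinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *Proc. SODA*, 2001.

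[8] J. Fakcharoenphol, C. Harrelson, S. Rao, and K. Talwar, "An improved approximation algorithm for the 0-extension problem," in *Proc. SODA*, 2003.

[9] I. Abraham, Y. Bartal, and O. Neiman, "Advances in metric embedding theory," in *Proc. STOC*, 2006.

[10] M. Saks, A. Samorodnitsky, and L. Zosin, "A lower bound on the integrality gap for minimum multicut in directed networks," *Combinatorica*, 2004.

[11] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. STOC*, 2008.
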